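\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newcommand{\e}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xb}{x_{\rm BP}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On a Short Proof of the Convergence Speed Bound for
Spatially Coupled LDPC Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between the BP and MAP thresholds, a spatially coupled LDPC code on the
binary erasure channel is decoded by a wave that needs some number $T_1$
of iterations to advance by one position. For a uniformly moving wave far
from the ends of the chain, Aref, Schmalen and ten Brink bounded the speed
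$1/T_1$ in terms of the potential function and the shape of the wave.
Their bound contains a factor $\alpha$. A third-order Taylor estimate
gives $\alpha\le2$ when $T_1>1$ and the coupling factor $w$ is large, and
they conjectured $\alpha=1$.

We give a short proof of the bound, using only the trapezoidal rule and
the Cauchy--Schwarz inequality. It yields $\alpha=1+1/T_1\le2$ for every
$w$. The conjecture is not settled, but the lower bound on $T_1$ that it
predicts is correct to within one iteration. We also shorten the proof of
their second bound, which assumes $T_1>1$ and does not involve the shape
of the wave. Finally, we show that after $T_1$ iterations the first bound
holds without uniform motion.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes can be decoded efficiently by belief
propagation (BP), at the price of a threshold below that of
maximum-a-posteriori (MAP) decoding. Spatially coupled LDPC (SCLDPC) codes,
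which go back to Felstr\"om and Zigangirov \cite{FZ}, close this gap.
Kudekar, Richardson and Urbanke proved this \emph{threshold saturation} for
the binary erasure channel (BEC) in \cite{KRU11} and for general binary
memoryless symmetric channels in \cite{KRU13}. A proof by potential
functions was given in \cite{YJNP}, and travelling wave solutions of
density evolution were constructed in \cite{KRUwave}.

Above the BP threshold of the underlying ensemble, the decoding time is
governed by the speed of this wave. Aref, Schmalen and ten Brink \cite{AST}
proved two upper bounds on the speed for the BEC. Their main theorem rests
on a comparison, up to a factor $\alpha$, between the decrease of the
coupled potential in one iteration and its linear approximation. The
argument sketched for $\alpha\le2$ computes all third derivatives of the
coupled potential and balances the resulting terms for large $w$. Their
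second bound adds an analysis of four convexity regions of the potential.
El-Khatib and Macris \cite{EM} later derived, non-rigorously, a continuum
formula for the speed that corresponds to $\alpha=1$. Peng et al.\
\cite{PCWY} carried the bounds over to windowed decoding, reusing the
Taylor estimate and the four regions. We know of no proof simpler than that
of \cite{AST}.

In this paper, we prove both bounds in the setting of \cite{AST}, that is,
for a uniformly moving wave far from the ends of the chain (with $T_1>1$
for the second bound). We never differentiate the coupled potential. The
potential of the underlying ensemble is a difference of two integrals. We
cut both integrals at the values taken by the wave as it advances by one
position, and we estimate the second by the trapezoidal rule. What remains
is a sum of squares, which gives $\alpha=1+1/T_1$ for all $w$.

Several ingredients are known. Dividing a unit shift into $T_1$ steps and
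finishing with Cauchy--Schwarz is the plan of \cite{AST}. That a unit shift
changes the coupled potential by the uncoupled one is the key observation
of \cite{YJNP}; related identities appear in \cite{KRUwave,Kasai}. For
uncoupled ensembles, Sason and Wiechman \cite{SW} bounded the number of
iterations by cutting the area between the EXIT curves along the decoding
trajectory and applying Cauchy--Schwarz. Obtaining descent from convexity
is the principle of the concave-convex procedure \cite{YR}. Our
contribution is the trapezoidal estimate for the coupled system and the sum
of squares that it produces.

\section{Preliminaries}
We recall density evolution (DE) for the underlying and the coupled
ensemble, and then the potential function. The construction of the graphs
can be found in \cite{MCT,KRU11}.

\subsection{LDPC Ensembles}
Let the polynomials $L$ and $R$ be the variable and check degree
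distributions, with all degrees at least two. Put $\lambda=L'/L'(1)$ and
$\rho=R'/R'(1)$. For an erasure probability $\e\in(0,1)$, let
\begin{equation*}
f(x)=\e\lambda(x),\qquad g(x)=1-\rho(1-x).
\end{equation*}
Both functions vanish at $0$ and increase on $[0,1]$. Since $\lambda$ and
$\rho$ have non-negative coefficients, \emph{$f$ is convex and
$g'(x)=\rho'(1-x)$ is non-increasing}.

The DE recursion of the LDPC$(L,R)$ ensemble is $x\mapsto f(g(x))$. We fix
$\e$ between the BP and MAP thresholds. The recursion started at $1$ then
converges to a fixed point $\xb\in(0,1)$, and $g'>0$ on $[0,\xb]$.

\subsection{Spatially Coupled LDPC Ensemble}
Bold letters denote sequences indexed by $z\in\Z$. Functions, minima and
inequalities are applied to them componentwise. For a coupling factor
$w\ge2$, define
\begin{equation*}
(A\vu)_z=\frac1w\sum_{j=0}^{w-1}u_{z+j},\qquad
(A^{\top}\vp)_z=\frac1w\sum_{j=0}^{w-1}p_{z-j},
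\end{equation*}
and the shift $(S\vx)_z=x_{z-1}$. For non-negative sequences, exchanging
the order of summation gives
\begin{equation}\label{eq:adjoint}
\sum_z p_z\,(A\vu)_z=\sum_z (A^{\top}\vp)_z\,u_z .
\end{equation}
Away from the ends of the chain, the DE equation of the SCLDPC ensemble is
\begin{equation}\label{eq:de}
\vx^{(t+1)}=H(\vx^{(t)}),\qquad H(\vx)=A^{\top}f(Ag(\vx)).
\end{equation}
The map $H$ preserves order and commutes with $S$.

\begin{defin}\label{def:wave}
A \emph{profile} is a non-decreasing sequence with limit $0$ at $-\infty$
and limit $\xb$ at $+\infty$. A \emph{wave} is a solution
$(\vx^{(t)})_{t\ge0}$ of \eqref{eq:de} that consists of profiles and
satisfies $\vx^{(t+1)}\le\vx^{(t)}$ for all $t$.
\end{defin}

This includes the setting of \cite{AST}. There the length of the one-sided
chain tends to infinity, the channel is perfect at positions $z\le0$, and
it is assumed that $x_w^{(t)}=0$. Under this assumption
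$Ag(\vx^{(t)})$ vanishes for $z\le0$, so the channel at those positions
plays no role and the recursion is \eqref{eq:de}. An exact zero is an
idealization that cannot persist forever, since $x_z^{(t+1)}=0$ forces
$x_{z+w-1}^{(t)}=0$. We therefore ask only for the limit $0$.

\subsection{Potential Function}
Suppressing $\e$, we write the potential function of \cite{YJNP,AST} as
\begin{equation}\label{eq:pot}
U(x)=\int_0^x s\,g'(s)\,ds-\int_0^{g(x)}f(s)\,ds .
\end{equation}
The first integral equals $(1-R(1-x))/R'(1)-x\rho(1-x)$ and the second
equals $\e L(g(x))/L'(1)$, which is the form used in \cite{AST}. We have
$U(0)=0$ and
\begin{equation}\label{eq:potder}
U'(x)=g'(x)\bigl(x-f(g(x))\bigr).
\end{equation}
The shape of a profile $\vy$ enters the bounds through
\begin{equation*}
E(\vy)=\sum_{z\in\Z}\rho'(1-y_z)\,(y_z-y_{z-1})^2 ,
\end{equation*}
which is finite and positive.

\section{Bounds on the Convergence Speed}
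We first treat waves that move uniformly, as is typical when the
underlying ensemble has three fixed points. We then drop uniformity.

\subsection{Waves with Uniform Motion}
The following notions are those of \cite{AST}, except that we allow
equality on the right of \eqref{eq:uniform}.

\begin{defin}\label{def:speed}
For a wave, let $T_1$ be the least integer $T\ge1$ such that
$\vx^{(t+T)}\le S\vx^{(t)}$ for all $t\ge0$. The \emph{speed} is
$v_1=1/T_1$. The wave \emph{moves uniformly} if $T_1$ is finite and
\begin{equation}\label{eq:uniform}
\vx^{(t+T_1)}\le S\vx^{(t)}\le\vx^{(t+T_1-1)}\quad\text{for all }t\ge0.
\end{equation}
\end{defin}

For example, a wave $x_z^{(t)}=X(z-vt)$ with $X$ non-decreasing and $v>0$
moves uniformly, because $T_1\le\lceil1/v\rceil$. As in \cite{AST}, the
existence of the wave is a hypothesis; it is studied in \cite{KRUwave}.

The following lemma contains the main estimate. It concerns any way of
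moving a profile by one position in $T$ steps, none of which goes further
than a DE iteration would.

\begin{lem}\label{lem:main}
Let $\vy$ be a profile and $T\ge1$. Suppose that
\begin{equation*}
\vy=\vy^0\ge\vy^1\ge\dots\ge\vy^T=\vy^{T+1}=S\vy
\end{equation*}
and that $H(\vy^k)\le\vy^{k+1}$ for $0\le k\le T$. Then
\begin{equation*}
E(\vy)\le(T+1)\,U(\xb).
\end{equation*}
\end{lem}
\noindent\emph{Proof:} Appendix~\ref{app:lemma}.

\begin{thm}[Upper bound]\label{thm:one}
Let $w\ge2$ be arbitrary and let the wave move uniformly. Then, for every
$t\ge0$,
\begin{equation}\label{eq:B1}
v_1\le B_1:=\frac{\alpha\,U(\xb)}
{\sum_{z\in\Z}\rho'(1-x_z^{(t)})(x_z^{(t)}-x_{z-1}^{(t)})^2}
\end{equation}
with $\alpha=1+1/T_1$, and in particular with $\alpha=2$.
\end{thm}
\noindent\emph{Proof:} Appendix~\ref{app:one}.

This is Theorem~1 of \cite{AST} together with the value $\alpha=2$ from
their Lemma~3, without the requirements that $w$ be large and $T_1>1$. The
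theorem can also be read conditionally, for any $\alpha$ that satisfies the
descent inequality of \cite{AST}. Remark~\ref{rem:alpha} in
Appendix~\ref{app:one} covers that reading.

With $\beta=U(\xb)/E(\vx^{(t)})$, Theorem~\ref{thm:one} says that
\begin{equation}\label{eq:beta}
T_1\ge\frac1\beta-1,\qquad\text{so}\quad
v_1\le\frac{\beta}{1-\beta}\ \text{ if }\beta<1 .
\end{equation}
The conjecture $\alpha=1$ is the statement $T_1\ge1/\beta$. We do not prove
it, but \eqref{eq:beta} falls short of it by only one iteration.

The second bound removes the profile from the denominator of $B_1$.

\begin{thm}\label{thm:two}
Let the wave move uniformly with $T_1>1$. Let $x_u$ be any point of
$(0,\xb)$, for instance an unstable fixed point, and let
$D=\max_{[0,\xb]}|U''|$. Then, for every $t\ge1$,
\begin{equation}\label{eq:Elower}
w\,E(\vx^{(t)})\ge2U(x_u)-U(\xb)-\frac{D\xb^2}{2w}.
\end{equation}
Hence, if the right-hand side is positive,
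\begin{equation}\label{eq:B2}
v_1\le B_1\le\frac{w\,\alpha\,U(\xb)}{2U(x_u)-U(\xb)-D\xb^2/(2w)} .
\end{equation}
\end{thm}
\noindent\emph{Proof:} Appendix~\ref{app:two}.

This is Theorem~2 of \cite{AST} with the correction term halved. That term
vanishes as $w\to\infty$, which leaves their expression
$B_2=w\alpha U(\xb)/(2U(x_u)-U(\xb))$.

\subsection{Waves with Non-uniform Motion}
If the underlying ensemble has more than three fixed points, the solution
may split into several fronts with different speeds, and
\eqref{eq:uniform} may fail. In \cite{AST}, this case is handled by
assuming that the fronts are well separated. Lemma~\ref{lem:main} bounds
the speed of Definition~\ref{def:speed} without such an assumption.

\begin{thm}\label{thm:three}
For any $w\ge2$ and any wave with finite $T_1$, the bound \eqref{eq:B1}
holds with $\alpha=1+1/T_1$ for every $t\ge T_1$.
\end{thm}
\noindent\emph{Proof:} Appendix~\ref{app:three}.

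\section{Comparison with Simulation Results}
Table~\ref{tab:one} evaluates \eqref{eq:beta} on the data reported in
\cite[Table~I]{AST}; no new simulation was run. The row $2\beta$ is the
bound with $\alpha=2$. The gain over it is largest for slow waves, where
our bound nearly coincides with the conjectured value $\beta$. For $w=32$,
which is also listed in \cite{AST}, both $2\beta$ and $\beta/(1-\beta)$
exceed $1$ and are trivial.

\begin{table}[tbh]
\centering
\caption{Bounds for the coupled $(3,6)$-regular ensemble at $\e=0.475$.
The rows $v_1$ and $\beta$ are taken from \cite{AST}.}
\label{tab:one}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}ccccc@{}}\toprule
$w$ & 2 & 4 & 8 & 16\\ \midrule
$v_1$ & 0.035 & 0.077 & 0.143 & 0.250\\
$\beta$ & 0.0503 & 0.091 & 0.172 & 0.333\\ \midrule
$\beta/(1-\beta)$ & 0.053 & 0.100 & 0.208 & 0.499\\
$2\beta$ & 0.101 & 0.182 & 0.344 & 0.666\\ \bottomrule
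\end{tabular}
\end{table}

\section{Conclusion}
For decoding waves on the BEC far from the ends of the chain, the main
speed bound of \cite{AST} follows from the convexity of $f$ and the
concavity of $g$. The argument needs no remainder estimate, works for every
coupling factor, and gives $\alpha=1+1/T_1$. It remains open whether $T+1$
can be replaced by $T$ for actual waves, as conjectured in \cite{AST}.

\appendices
\section{Proof of Lemma \ref{lem:main}}\label{app:lemma}
Put $\vu^k=g(\vy^k)$, $\vb^k=A\vu^k$ and $d_z^k=y_z^k-y_z^{k+1}\ge0$.

\textbf{i) Cutting the integrals.} Since $\vy^T=S\vy^0$, the intervals
$[y_z^{k+1},y_z^k]$ with $0\le k<T$ and $z\in\Z$ lie end to end and fill
$[0,\xb]$, except possibly for its endpoints. Likewise $\vb^T=S\vb^0$, and
$\vb^0$ rises from $0$ to $g(\xb)$, so the intervals $[b_z^{k+1},b_z^k]$
fill $[0,g(\xb)]$ in the same way. By \eqref{eq:pot},
\begin{equation}\label{eq:cut}
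U(\xb)=\sum_{k=0}^{T-1}W_k,
\end{equation}
where
\begin{equation*}
W_k=\sum_z\int_{y_z^{k+1}}^{y_z^k}s\,g'(s)\,ds
-\sum_z\int_{b_z^{k+1}}^{b_z^k}f(s)\,ds .
\end{equation*}
Both series have non-negative terms and converge.

\textbf{ii) The trapezoidal rule.} Fix $0\le k<T$. We use in turn the
convexity of $f$, the identity \eqref{eq:adjoint}, and the hypothesis on
$H$:
\begin{align*}
\sum_z\int_{b_z^{k+1}}^{b_z^k}\! f(s)\,ds
&\le\sum_z\frac{f(b_z^k)+f(b_z^{k+1})}{2}\,(b_z^k-b_z^{k+1})\\
&=\sum_z\frac{H(\vy^k)_z+H(\vy^{k+1})_z}{2}\,(u_z^k-u_z^{k+1})\\
&\le\sum_z\frac{y_z^{k+1}+y_z^{k+2}}{2}
\int_{y_z^{k+1}}^{y_z^k}g'(s)\,ds .
\end{align*}
Therefore
\begin{align}
W_k&\ge\sum_z\int_{y_z^{k+1}}^{y_z^k}
\Bigl(s-y_z^{k+1}+\frac{d_z^{k+1}}{2}\Bigr)g'(s)\,ds\nonumber\\
&\ge\sum_z g'(y_z)\,\frac{d_z^k\,(d_z^k+d_z^{k+1})}{2},\label{eq:step}
\end{align}
because the bracket is non-negative and $g'(s)\ge g'(y_z)$ for $s\le y_z$.

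\textbf{iii) The sum of squares.} Fix $z$. We have $d_z^T=0$, and we set
$d_z^{-1}=0$. The $T+1$ numbers $(d_z^{k-1}+d_z^k)/2$, $0\le k\le T$, add
up to $y_z-y_{z-1}$. Expanding the squares and then applying
Cauchy--Schwarz gives
\begin{align*}
\sum_{k=0}^{T-1}\frac{d_z^k\,(d_z^k+d_z^{k+1})}{2}
&=\sum_{k=0}^{T}\Bigl(\frac{d_z^{k-1}+d_z^k}{2}\Bigr)^2\\
&\ge\frac{(y_z-y_{z-1})^2}{T+1}.
\end{align*}
Together with \eqref{eq:cut} and \eqref{eq:step}, this yields
$U(\xb)\ge E(\vy)/(T+1)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
Let $T=T_1$ and $\vy=\vx^{(t)}$. Take $\vy^k=\vx^{(t+k)}$ for $0\le k<T$,
and $\vy^T=\vy^{T+1}=S\vy$. For $k<T-1$ we have
$H(\vy^k)=\vy^{k+1}\le\vy^k$. Condition \eqref{eq:uniform} says that
$H(\vy^{T-1})\le\vy^T\le\vy^{T-1}$. Finally,
$H(\vy^T)=SH(\vy)\le S\vy=\vy^{T+1}$. Thus Lemma~\ref{lem:main} applies,
and
\begin{equation*}
v_1=\frac{1+1/T}{T+1}\le\Bigl(1+\frac1T\Bigr)\frac{U(\xb)}{E(\vy)}.
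\end{equation*}
This is \eqref{eq:B1}. \hfill$\square$

\begin{rem}\label{rem:alpha}
The quantity $W_k$ is the decrease of the coupled potential from $\vy^k$ to
$\vy^{k+1}$. In \cite{AST}, $\alpha$ is a constant in a descent inequality
which is applied to these $T$ steps, and which then reads
\begin{equation*}
\alpha W_k\ge\sum_z g'(y_z^k)\bigl(y_z^k-H(\vy^k)_z\bigr)d_z^k .
\end{equation*}
If this is assumed for some $\alpha<1+1/T$, then \eqref{eq:B1} holds for
that $\alpha$ too. Indeed, the right-hand side is at least
$\sum_z g'(y_z)(d_z^k)^2$. Summing over $k$, and using \eqref{eq:cut} and
Cauchy--Schwarz, we get $\alpha U(\xb)\ge E(\vy)/T$.
\end{rem}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Write $\vx=\vx^{(t-1)}$, $\vy=\vx^{(t)}$ and $\Delta_z=y_z-y_{z-1}$. The
sequence $\vp=f(Ag(\vx))$ is non-decreasing with values in $[0,\xb]$. Since
$y_z$ is the mean of $p_{z-w+1},\dots,p_z$,
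\begin{equation*}
p_{z-w}\le y_z\le p_z,\qquad w\Delta_z=p_z-p_{z-w}\le\xb .
\end{equation*}
As $T_1\ge2$, condition \eqref{eq:uniform} at time $t-1$ gives
$x_{z-1}\le y_z\le x_z$. By monotonicity,
\begin{equation*}
p_{z-w}\le f(g(x_{z-1}))\le f(g(y_z))\le f(g(x_z))\le p_z .
\end{equation*}
So $y_z$ and $f(g(y_z))$ lie in the same interval of length $w\Delta_z$
(this is the inequality of \cite[Lemma~4]{AST}). By \eqref{eq:potder},
$|U'(y_z)|\le w\,g'(y_z)\Delta_z$. Since $|U'|$ is $D$-Lipschitz on
$[0,\xb]$,
\begin{equation*}
\int_{y_{z-1}}^{y_z}|U'(s)|\,ds\le w\,g'(y_z)\Delta_z^2+\frac D2\Delta_z^2 .
\end{equation*}
We sum over $z$. From $\Delta_z\le\xb/w$ and $\sum_z\Delta_z=\xb$ we obtain
\begin{equation*}
\int_0^{\xb}|U'(s)|\,ds\le w\,E(\vy)+\frac{D\xb^2}{2w}.
\end{equation*}
The integral is at least $(U(x_u)-U(0))+(U(x_u)-U(\xb))$, which proves
\eqref{eq:Elower}. Theorem~\ref{thm:one} shows that $U(\xb)>0$ and then
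gives \eqref{eq:B2}. \hfill$\square$

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
We use the standard comparison device of taking a minimum. Let $T=T_1$ and
$\vy=\vx^{(t)}$ with $t\ge T$. Define $\vy^{T+1}=S\vy$ and
\begin{equation*}
\vy^k=\min\bigl(\vy,\,S\vx^{(t-T+k)}\bigr),\qquad0\le k\le T .
\end{equation*}
These sequences are non-increasing in $k$. We have $\vy^0=\vy$ by the
definition of $T_1$, and $\vy^T=S\vy$ because $\vy$ is a profile. Since $H$
preserves order and commutes with $S$, and $H(\vy)\le\vy$, we get for $k<T$
\begin{equation*}
H(\vy^k)\le\min\bigl(H(\vy),\,S\vx^{(t-T+k+1)}\bigr)\le\vy^{k+1}.
\end{equation*}
Also $H(\vy^T)=SH(\vy)\le\vy^{T+1}$. Lemma~\ref{lem:main} now gives
\eqref{eq:B1} as in Appendix~\ref{app:one}. \hfill$\square$

\end{document}
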